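# Understanding the Price of Induction in Node and Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MPNNs) are often trained on the available part of a graph and then deployed on all of it. Existing bounds do not say what this costs compared with transductive training, because hiding nodes changes the neighborhoods of those that remain. We determine the cost when a random fraction $p$ of the nodes of an arbitrary graph is visible. The graph enters through an effective size $N$, defined by short random walks, and the transductive excess risk is $O(N^{-1/2})$. For networks with neighbor sampling, or with mean aggregation and entire activations and loss, there is a phase transition at $p=1/2$. Above it, node dropout with a *negative* probability attains $N^{-1/2}$, with a matching lower bound on every graph. Below it, the optimal rate is $N^{-p/(2-2p)+o(1)}$. With ReLU activations and full neighborhoods, the optimal rate is $(\log N)^{-1+o(1)}$ for every $p<1$. With sum aggregation, no learner is uniformly consistent. The upper bounds need neither a degree bound nor a random graph model.

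## 1 Introduction

A node or link predictor can be trained on a large graph in two ways. A *transductive* learner sees the whole graph and some of the labels. An *inductive* learner sees only the subgraph induced by the training nodes, and its predictor is later run on the whole graph without retraining. The second protocol underlies standard inductive benchmarks (Hamilton et al., 2017; Zeng et al., 2020) and describes networks that grow after training.

Vasileiou, Stoll, and Morris (2025) asked how graph structure governs generalization across the inductive and transductive regimes, and gave covering-number bounds for both. Their inductive bound needs many independent training graphs, so it cannot compare the regimes on the same data. Keriven and Viegas (2026) treat a single training graph, but assume a random graph model in which the risk converges as the graph grows. On a fixed sparse graph, the training and test risks can differ by a constant at every size. It is thus unclear whether inductive learning is possible there at all; see Appendix A for related work.

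**Present work** We compare the two regimes on an arbitrary graph with arbitrary features and labels.

1. We introduce *negative dropout* (Section 3). For $p>1/2$, it estimates the full-graph risk of any neighbor-sampling network without bias, and it is bounded independently of the degrees.
2. We identify a graph parameter, the *effective size*, that gives the optimal rate on every graph when $p>1/2$. For every $p$, it characterizes the graph sequences on which mean-aggregation MPNNs can be learned inductively (Theorems 6 and 7, Corollary 8).
3. We determine the worst-case rates in Table 1 (Theorems 6 and 9). Each lower bound already holds for a choice between two fixed one-layer networks.
4. For sum aggregation, depth $L$, and maximum degree $\Delta$, we show that inductive learning requires $\exp(\Theta(\Delta^L))$ nodes (Theorem 10).

| Architecture | Transductive | Inductive, $p>1/2$ | Inductive, $p\le 1/2$ |
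|---|---|---|---|
| Any network with neighbor sampling | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-p/(2-2p)+o(1)}$ |
| Mean aggregation, entire activations | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-p/(2-2p)+o(1)}$ |
| Mean aggregation, ReLU | $N^{-1/2}$ | $(\log N)^{-1+o(1)}$ | $(\log N)^{-1+o(1)}$ |
| Sum aggregation, ReLU | $N^{-1/2}$ | $\Theta(1)$ | $\Theta(1)$ |

*Table 1: Worst-case excess classification error for choosing from a finite class of node predictors, on graphs of effective size at least $N$. All upper bounds also hold for link prediction.*

*Overall, architectures with the same transductive rate can have a constant-factor, polynomial, exponential, or infinite price of induction.*

## 2 Background

### 2.1 Message-passing neural networks

Fix integers $d,k,L\ge1$. An *instance* consists of a finite simple graph $G$ on a node set $V$, features $x_u\in[-1,1]^d$, a non-empty set $\Omega$ of *targets*, and labels $y_e\in\{\pm1\}$ for $e\in\Omega$. A target is a tuple $e=(v_1,\dots,v_k)$ of distinct nodes, which we also treat as a set. *Node prediction* means $k=1$ and $\Omega=V$. In *link prediction*, $k=2$ and $\Omega$ is a set of candidate pairs.

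Let $G_e$ be $G$ with the edges inside $e$ deleted and the indicators of $v_1,\dots,v_k$ appended to the features. This accounts for target-link removal and the labeling trick (Zhang et al., 2021). Starting from the features $\mathbf h^{(0)}$ of $G_e$, an MPNN computes
$$\mathbf h^{(t)}(u)=\varphi_t\big(\mathbf h^{(t-1)}(u),(P_e\mathbf h^{(t-1)})(u)\big),\qquad h(G,e)=\Psi\big(\mathbf h^{(L)}(v_1),\dots,\mathbf h^{(L)}(v_k)\big).$$
Here $P_e$ averages over the neighbors in $G_e$ and gives $0$ at isolated nodes. *Sum aggregation* uses the adjacency matrix instead.

Given a loss $\ell\colon\mathbb R^2\to\mathbb R$, put $F_h(G,e,y)=\ell(h(G,e),y)$. For any such function $F$, the *risk* is
$$R(F)=\frac1{|\Omega|}\sum_{e\in\Omega}F(G,e,y_e),\qquad R(h)=R(F_h).$$
Our lower bounds use the *classification error* $\ell(z,y)=(1-yz)/2$ of a randomized prediction with mean $z\in[-1,1]$.

**Regularity** Let $\mathcal H$ be a class of mean-aggregation MPNNs of fixed width. The following conditions concern all the maps $\varphi_t,\Psi,\ell$, uniformly over $\mathcal H$.

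- $\mathcal H$ is *Lipschitz* if the maps are bounded and Lipschitz on each bounded set.
- $\mathcal H$ is *analytic* if each bounded real set has a complex neighborhood on which the maps are holomorphic and bounded.
- $\mathcal H$ is *entire* if the maps are entire and bounded on each bounded complex set.

With bounded weights, ReLU networks are Lipschitz, and tanh networks with cross-entropy are analytic. Linear and GELU networks with squared loss or classification error are entire.

**Neighbor sampling** Fix a forest with $k$ roots, depth at most $L$, and at most $K\ge1$ further nodes. Map the $i$-th root to $v_i$. Map each child independently to a uniformly random $G_e$-neighbor of its parent's image, leaving it undefined if that image is undefined or isolated. We call $F$ *$K$-sampled* if $F(G,e,y)$ is the expectation of a $[-1,1]$-valued, isomorphism-invariant function of $y$, this map, and the featured subgraph induced by its image. A class is $K$-sampled if all its losses $F_h$ are. This covers any architecture and any bounded loss evaluated on a GraphSAGE-type sample.

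### 2.2 Inductive and transductive learning

The instance is fixed. The training set $S\subseteq V$ contains each node independently with known probability $p\in(0,1)$. Both learners see the labeled targets contained in $S$. The **transductive** learner also sees the featured graph $G$. The **inductive** learner sees only the featured graph $G[S]$, and receives its data up to isomorphism. Both are judged by the *excess risk* $R(\hat h)-\inf_{h\in\mathcal H}R(h)$ on $G$.

A learner is *proper* if $\hat h\in\mathcal H$. In node prediction, we also consider learners that output any *componentwise* predictor, meaning a $[-1,1]$-valued function of the isomorphism type of the target's rooted, featured component. This includes MPNNs of any size and aggregation.

Constants $c,C>0$ may change between lines. They may depend on $p,d,k,L$, the chosen exponent, and the width and regularity bounds. They never depend on the instance, $K$, or $|\mathcal H|$. For a random variable $X$, write $\|X\|_s=(\mathbb E|X|^s)^{1/s}$.

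## 3 Effective size and negative dropout

### 3.1 The effective size of a graph

**Definition 1.** For a target $e=(v_1,\dots,v_k)$ and a node $w$, let
$$a_e(w)=\frac1{k(L+1)}\sum_{i=1}^k\sum_{l=0}^L P_e^l(v_i,w),\qquad a(w)=\frac1{|\Omega|}\sum_{e\in\Omega}a_e(w).$$
The *effective size* is $n_{\rm eff}=1/\sum_w a(w)^2$.

Thus $1/n_{\rm eff}$ is the probability that two short random walks from independent random targets end at the same node. In node prediction, a regular graph on $n$ nodes has $n_{\rm eff}=n$ whatever its degree, and a star has $n_{\rm eff}=O(1)$. If the minimum degree is $\delta\ge1$, then $n_{\rm eff}\ge n^2\delta^2/\sum_w\deg(w)^2$, because the invariant measure $\deg/(n\delta)$ dominates the uniform one.

**Proposition 2 (Transductive benchmark).** *For any finite class with losses in $[-1,1]$, transductive empirical risk minimization has expected excess risk at most $C\sqrt{\log(2|\mathcal H|)/n_{\rm eff}}$.*

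Inductive empirical risk minimization is not even consistent. Let $h$ be the mean feature of the neighbors, and consider stars whose centers have feature $0$ and whose leaves have feature $1$. Take $m_1$ one-leaf stars labeled $+1$ and $m_2$ two-leaf stars labeled $-1$. The sum of $y_vh(\cdot,v)$ is $m_1-m_2$ on $G$, but has expectation $p^2(m_1-(2-p)m_2)$ on $G[S]$. For a fixed ratio $m_1/m_2\in(1,2-p)$, the training data eventually favor the wrong one of $\pm h$.

### 3.2 Negative dropout

For a set function $f$ and $r\in\mathbb C$, define
$$T_rf(A)=\sum_{B\subseteq A}r^{|B|}(1-r)^{|A\setminus B|}f(B).$$
For $r\in[0,1]$, this is the expectation after dropping each node with probability $1-r$. Hence $T_pT_r=T_{pr}$, and this polynomial identity extends to all $r$. For $B\subseteq V\setminus e$, put $F_e(B)=F(G[B\cup e],e,y_e)$, and define
$$\hat R_F(r)=\frac1{p^k|\Omega|}\sum_{e\in\Omega,\ e\subseteq S}T_rF_e(S\setminus e),\qquad R_F(q)=\frac1{|\Omega|}\sum_{e\in\Omega}T_qF_e(V\setminus e).$$
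The inductive learner can compute $\hat R_F(r)$ up to the factor $1/|\Omega|$, which does not affect minimizers. We have $\mathbb E\hat R_F(r)=R_F(pr)$ and $R_F(1)=R(F)$. So dropout with the negative probability $1-1/p$ gives an unbiased estimate of the risk.

The absolute weights in $T_{1/p}$ grow exponentially with the size of the neighborhood. The next lemma shows that they nevertheless cancel.

**Lemma 3.** *If $F$ is $K$-sampled and $|1-r|<1$, then for every instance, target $e$, and $A\subseteq V\setminus e$,*
$$|T_rF_e(A)|\le\Big(\frac{|r|}{1-|1-r|}\Big)^K.$$

The reason is that a random surviving neighbor can be found by inspecting neighbors until one has survived. This may reveal many dropped nodes, but only one kept node. The point $r=1/p$ satisfies $|1-r|<1$ exactly when $p>1/2$, and the bound is then $(2p-1)^{-K}$.

Overlapping neighborhoods make the terms of $\hat R_F(r)$ dependent. The effective size controls this dependence.

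**Lemma 4.** *For every compact subset of $\{r:|1-r|<1\}$, there is a $C$ such that, for all $r$ in it, all $K$-sampled $F$, and all integers $s\ge2$,*
$$\|\hat R_F(r)-R_F(pr)\|_s\le C^Ks^{L+1/2}\,n_{\rm eff}^{-1/2}.$$

For $p\le1/2$, we reach $R_F(1)$ by analytic continuation. Let
$$\theta(p)=\tfrac12\min\{1,\,p/(1-p)\}.$$
For $p>1/2$, call the exponent $\theta=1/2$ *admissible*. For $p\le1/2$, call every $\theta\in(0,\theta(p))$ admissible.

**Theorem 5 (Risk estimation).** *For every admissible $\theta$ and $N\ge1$, there is a fixed linear functional $\mathcal E(F)$ of the polynomial $\hat R_F$ with the following property. If $n_{\rm eff}\ge N$, $F$ is $K$-sampled, and $s\ge2$ is an integer, then*
$$\|\mathcal E(F)-R(F)\|_s\le C^Ks^{L+1/2}N^{-\theta}.$$
*For $p>1/2$, we may take $\mathcal E(F)=\hat R_F(1/p)$.*

The proofs are in Appendix B.

## 4 Inductive generalization on a single graph

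**Upper bounds** We now pass from one loss function to a hypothesis class. The classes in parts (ii)–(iv) may be infinite and nonparametric.

**Theorem 6 (Inductive generalization).** *Let $\theta$ be admissible and $N\ge16$. There is an objective $\hat R(h)$, computable from the inductive data up to the factor $1/|\Omega|$, such that on every instance with $n_{\rm eff}\ge N$, the quantity $\mathbb E\sup_{h\in\mathcal H}|\hat R(h)-R(h)|$ is at most*

- *(i) $C^K(\log(3|\mathcal H|))^{L+1/2}N^{-\theta}$, if $\mathcal H$ is finite and $K$-sampled;*
- *(ii) $CN^{-\theta}$, if $\mathcal H$ is entire;*
- *(iii) $CN^{-c}$, if $\mathcal H$ is analytic;*
- *(iv) $C(\log\log N)^{2L-2}/\log N$, if $\mathcal H$ is Lipschitz.*

*Consequently, minimizing $\hat R$ gives a proper learner whose expected excess risk has the same order.*

In (i) and (ii), the objective is $\mathcal E(F_h)$. In (iii) and (iv), we apply $\mathcal E$ to a polynomial surrogate of $F_h$. A multilevel construction of the surrogate keeps the power of $\log N$ independent of the depth.

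**The role of graph structure** The effective size cannot be replaced by a larger order of magnitude on any graph.

**Theorem 7.** *There is a pair $\mathcal H=\{h,-h\}$ of linear mean-aggregation MPNNs with the following property. For every graph $G$, target set $\Omega$, and proper inductive learner, some features and labels force expected excess risk at least $(1-p)/(100\sqrt{n_{\rm eff}})$.*

For $p>1/2$, the minimax excess risk of proper learners for this class is therefore $\Theta(n_{\rm eff}^{-1/2})$ on each individual graph. Combining Theorems 6(iv) and 7 gives a characterization for all $p$.

**Corollary 8.** *Fix $p\in(0,1)$ and a sequence of graphs with target sets. Every Lipschitz class has proper inductive learners whose expected excess risk tends to zero along the sequence, uniformly over features and labels, if and only if $n_{\rm eff}\to\infty$.*

**Lower bounds** The slower rates in Table 1 are also unavoidable, even for improper learners. For scalar features, let $\operatorname{mean}(v)$ and $\operatorname{sum}(v)$ aggregate the features of the neighbors of $v$, and write $z_+=\max\{z,0\}$.

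**Theorem 9 (The price of induction).** *Consider node prediction with $\mathcal H=\{h,-h\}$. For all large $N$ and every inductive learner with componentwise output, there is an instance with $n_{\rm eff}\ge N$ on which, with probability at least $1/3$, the excess risk is at least*

- *(i) $N^{-\theta}$, if $h=\operatorname{mean}$, $p<1/2$, and $\theta>\theta(p)$ is fixed;*
- *(ii) $c\log(1/p)/\log N$, if $h=(\operatorname{mean})_+$;*
- *(iii) $c$, if $h=\min\{1,(\operatorname{sum})_+\}$.*

*In (ii) and (iii), $p\in(0,1)$ is arbitrary, $c$ is absolute, and the graph is regular.*

The class in (i) is both entire and $1$-sampled. Part (ii) shows that choosing between a ReLU neuron and its negative to accuracy $\varepsilon$ requires $\exp(\Omega(1/\varepsilon))$ nodes, even if 99% of the nodes are visible. On the same regular graphs, a transductive learner needs $O(\varepsilon^{-2})$ nodes.

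**Sum aggregation with bounded degree** For maximum degree $\Delta$, the covering bound of Vasileiou et al. (2025) is exponential in $\Delta^L$. For induction on a single graph, this order is necessary even with two hypotheses.

**Theorem 10.** *Consider node prediction on $n$-node graphs of maximum degree at most $\Delta\ge2$. Every finite class of depth-$L$ MPNNs with losses in $[-1,1]$ has a proper inductive learner with expected excess risk at most $\exp(C\Delta^L)\sqrt{\log(2|\mathcal H|)/n}$.*

*Conversely, there is a fixed pair of depth-$L$ ReLU networks with sum aggregation and $d=2$ with the following property. For all large $\Delta$ and every proper inductive learner, some instance with $n\ge\exp(c\Delta^L)$ forces excess risk at least $c$ with probability at least $1/3$.*

The proofs are in Appendix C.

## 5 Limitations and looking ahead

The training nodes are sampled independently, so splits that depend on degree or time are not covered. The constants grow exponentially with $K$ and can grow very quickly with depth. We prove no running-time guarantee and report no experiments.

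Some gaps remain in the rates. The factor $N^{o(1)}$ for $p\le1/2$, the $\log\log N$ factors for $L\ge2$, and the best exponent for analytic classes are open. Theorem 7 covers links, but Theorems 9 and 10 are stated for nodes only. *Looking ahead,* it would be useful to determine the rates for max aggregation and symmetric degree normalization, and to find low-variance implementations of negative dropout.

## 6 Conclusion

We determined the statistical cost of training on a random induced subgraph and predicting on the whole graph. Graph structure enters through the collision probability of short random walks. For sampled and entire networks, the inductive rate matches the transductive one above $p=1/2$ and is polynomially worse below it. *Overall, aggregation and activation, which do not affect the transductive rate of a finite class, decide whether inductive learning is feasible.*

## Appendix A. Related works

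**Generalization analysis of MPNNs** Transductive bounds keep the input graph fixed and randomize the labeled set (Esser et al., 2021; Vasileiou et al., 2025; Park et al., 2026). The closest inductive analysis is that of Keriven and Viegas (2026). Their rates for Bernoulli latent position graphs require at least logarithmic expected degree. Yehudai et al. (2021) show that MPNNs can fail when local structures differ between training and test graphs. We ask how much of the shift caused by node sampling any learner can undo.

**Training on subgraphs** Alimohammadi et al. (2023) study training on local samples such as breadth-first neighborhoods. Wang et al. (2026) bound the bias of the induced-subgraph loss by a sensitivity to edge removal. Normalizations such as that of Zeng et al. (2020) use the larger graph, which our learner cannot see.

**Estimating the unseen** Inverting a thinning operator by an alternating series is classical (Good and Toulmin, 1956), as is adding noise and extrapolating backwards (Cook and Stefanski, 1994). The exponent $\theta(p)$ and its elbow at $1/2$ were found for lossy population recovery by Polyanskiy et al. (2017), and for counting distinct elements by Polyanskiy and Wu (2019). Our continuation argument and the analytic function in Theorem 9(i) follow their method. Those problems have independent observations. Lemmas 3 and 4 are what carry the method to nested, overlapping neighborhoods of unbounded size. Klusowski and Wu (2018) obtain minimax rates for motif counts under node sampling, in terms of the maximum degree.

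**Nonsmooth functionals** Logarithmic rates arising from polynomial approximation go back to Lepski et al. (1999) and Cai and Low (2011). Our surrogate adapts the telescoping idea of multilevel Monte Carlo (Giles, 2008). Blanchet et al. (2025) use that idea for nested expectations with a similar trade-off between cost and accuracy.

## Appendix B. Missing proofs from Section 3

We use a standard consequence of McDiarmid's inequality. If each of $m$ functions $X_i$ of $S$ changes by at most $c_w$ when the membership of $w$ changes, then
$$\mathbb E\max_i|X_i-\mathbb EX_i|\le\Big(\tfrac12\log(2m)\sum_wc_w^2\Big)^{1/2}.\tag{1}$$

**Proof of Proposition 2.** The rescaled training risk $p^{-k}|\Omega|^{-1}\sum_{e\subseteq S}F_h(G,e,y_e)$ has mean $R(h)$. At most a fraction $k(L+1)a(w)$ of the targets contain $w$. Apply (1) with $c_w=p^{-k}k(L+1)a(w)$. The excess risk of a minimizer is at most twice the uniform deviation. ∎

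**Proof of Lemma 3.** Put $\bar r=1-|1-r|\in(0,1]$ and $b=|r|/\bar r\ge1$. Suppose a function $f$ of $B\subseteq A$ is computed by a decision tree that asks questions "is $u\in B$?", never repeats one, and receives at most $K'$ positive answers on any path. Consider a leaf reached by $\alpha$ positive and $\beta$ negative answers. Applying $T_r$ to its indicator gives $r^\alpha(1-r)^\beta$, whose modulus is $b^\alpha\bar r^\alpha(1-\bar r)^\beta$. Summing over the leaves gives
$$|T_rf(A)|\le b^{K'}\,T_{\bar r}|f|(A).\tag{2}$$

Give each non-root node of the sampling forest an independent uniformly random order of $V$. Map it to the first $G_e$-neighbor of its parent's image that lies in $B\cup e$. This realizes the sampling procedure on $G_e[B\cup e]$ for all $B$ at once. Let $f(B)$ be the resulting output, so that $F_e(B)$ is the average of $f(B)$ over the orders.

With the orders fixed, we compute $f(B)$ by inspecting neighbors in order, skipping questions whose answers are known. Each forest node causes at most one positive answer. So (2) gives $|T_rf(A)|\le b^K$. Average over the orders. ∎

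**Proof of Lemma 4.** Keep the preceding notation. Let $Z_e=\mathbf 1[e\subseteq S]\,T_rF_e(S\setminus e)$, and write $D_wZ=Z(S\cup\{w\})-Z(S\setminus\{w\})$. We claim that
$$\|D_wZ_e\|_s\le C^Ks^La_e(w).\tag{3}$$
If $w\in e$, then $a_e(w)\ge1/(k(L+1))$, and Lemma 3 proves the claim.

Let $w\notin e$ and $A=S\setminus(e\cup\{w\})$. With the orders fixed, put $f'(B)=f(B\cup\{w\})-f(B)$. Then
$$T_rf(A\cup\{w\})-T_rf(A)=r\,T_rf'(A).$$
Running both decision trees computes $f'$ with at most $2K$ positive answers. Moreover, $|f'|\le2$, and $f'(B)=0$ unless the sample taken on $B\cup e\cup\{w\}$ contains $w$. Let $\phi(B)$ be the probability of this event over the orders. By (2), $|r|<2$, and Jensen's inequality,
$$\|D_wZ_e\|_s\le4b^{2K}\|T_{\bar r}\phi(A)\|_s\le4b^{2K}\|\phi(B)\|_s,$$
where $B$ now contains each node outside $e\cup\{w\}$ independently with probability $q=p\bar r$.

Let $X_u$ be the number of $G_e$-neighbors of $u$ in $B\cup e\cup\{w\}$. A union bound over the forest nodes gives
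$$\phi(B)\le K\sum_{i=1}^k\sum_{l=1}^L\ \sum_{v_i=u_0,u_1,\dots,u_l=w}\ \prod_{j<l}\frac1{\max\{1,X_{u_j}\}},$$
where the inner sum runs over walks in $G_e$. The variable $X_u$ stochastically dominates $X\sim\mathrm{Bin}(D,q)$, where $D=\deg_{G_e}(u)$. For an integer $m\ge1$,
$$\mathbb E\max\{1,X\}^{-m}\le\mathbb E\frac{(m+1)!}{(X+1)\cdots(X+m)}\le\frac{(m+1)!}{q^m(D+1)\cdots(D+m)}\le\Big(\frac{m+1}{qD}\Big)^m.$$
The middle step uses $\binom Dx\frac{x!}{(x+m)!}=\frac{D!}{(D+m)!}\binom{D+m}{x+m}$. By Hölder's inequality with $m=sl$, the term of each walk has $s$-norm at most $((sL+1)/q)^L\prod_{j<l}\deg_{G_e}(u_j)^{-1}$. These products of inverse degrees sum to $P_e^l(v_i,w)$. This proves (3).

By Minkowski's inequality, $\|D_w\hat R_F(r)\|_s\le C^Ks^La(w)$. Reveal the nodes one at a time. The Doob martingale difference $d_w$ equals $\mathbf 1[w\in S]-p$ times a conditional expectation of $D_w\hat R_F(r)$, so it satisfies the same bound. Real martingale differences obey $\|\sum_wd_w\|_s^2\le(s-1)\sum_w\|d_w\|_s^2$ for $s\ge2$ (Rio, 2009). Apply this to the real and imaginary parts. ∎

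**Proof of Theorem 5.** For $p>1/2$, use Lemma 4 with $r=1/p$.

Let $p\le1/2$. Fix $\beta\in(1,2)$ and $0<\kappa<p\beta$, and set
$$q(\zeta)=\kappa\frac{1+\zeta}{1-\zeta},\qquad\zeta_t=\frac{t-\kappa}{t+\kappa}.$$
For $t>\kappa$, we have $q(\zeta_t)=t$, and $q$ maps $\{|\zeta|\le\zeta_t\}$ onto the disc with diameter $[\kappa^2/t,t]$. Hence the values $q(\zeta)$ for $|\zeta|\le\zeta_\beta$, and the values $q(\zeta)/p$ for $|\zeta|\le\zeta_{p\beta}$, lie in a compact subset of $\{r:|1-r|<1\}$. Also $0<\zeta_{p\beta}<\zeta_1<\zeta_\beta$.

Let $c_j$ and $\hat c_j$ be the Taylor coefficients at $0$ of $R_F(q(\zeta))$ and $\hat R_F(q(\zeta)/p)$. Cauchy's formula and Lemmas 3 and 4 give
$$|c_j|\le C^K\zeta_\beta^{-j},\qquad\|\hat c_j-c_j\|_s\le C^Ks^{L+1/2}N^{-1/2}\zeta_{p\beta}^{-j}.$$
Define $\mathcal E(F)=\sum_{j=0}^J\hat c_j\zeta_1^j$, where $J=\lfloor\log N/(2\log(\zeta_\beta/\zeta_{p\beta}))\rfloor$. Since $R(F)=\sum_jc_j\zeta_1^j$, summing two geometric series yields
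$$\|\mathcal E(F)-R(F)\|_s\le C^Ks^{L+1/2}\big((\zeta_1/\zeta_\beta)^J+N^{-1/2}(\zeta_1/\zeta_{p\beta})^J\big).$$
Both terms in parentheses are $O(N^{-\theta'})$, where
$$\theta'=\frac{\log(\zeta_\beta/\zeta_1)}{2\log(\zeta_\beta/\zeta_{p\beta})}.$$
As $\kappa\to0$, we have $\log\zeta_t=-2\kappa/t+O(\kappa^3)$, so $\theta'\to p(\beta-1)/(2(1-p))$. Taking $\beta$ close to $2$ and then $\kappa$ small gives $\theta'\ge\theta$. ∎

## Appendix C. Missing proofs from Section 4

### C.1 Upper bounds

A *node monomial of depth at most $t$* is a product, possibly empty, of feature coordinates of $G_e$ and, if $t\ge1$, of terms $P_em$, where $m$ is a node monomial of depth at most $t-1$. A *target monomial* has the form $y^j\prod_{i=1}^km_i(v_i)$, with each $m_i$ of depth at most $L$. The *size* $|m|$ counts the occurrences of features, of $y$, and of $P_e$.

Writing monomials as bracketed strings shows that at most $C^{K+1}$ have size $K$. A target monomial of size $K$ is $(K+1)$-sampled. To see this, use one forest node for each occurrence of $P_e$, and output the product of the indicated features and labels, or $0$ if some node is undefined.

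Fix $\rho\ge1$. For a function $g$ defined on all instances, let
$$[g]=\inf\Big\{\sum_m|c_m|\rho^{|m|}:\ g=\sum_mc_m\,m\Big\}.$$
We use node monomials of depth at most $t$ for functions at layer $t$, and target monomials for losses. For vectors, take the maximum over coordinates. This norm is subadditive and submultiplicative, and $[P_eg]\le\rho[g]$. Also $\|g\|_\infty\le[g]$, where the supremum runs over all instances.

**Lemma 11.** *If $\rho$ is a sufficiently large constant and $n_{\rm eff}\ge N$, then $\mathbb E\sup_{[F]\le1}|\mathcal E(F)-R(F)|\le CN^{-\theta}$.*

*Proof.* Both $\mathcal E(F)$ and $R(F)$ are finite linear combinations of values of $F$, so they commute with absolutely convergent expansions. The supremum is therefore at most $\sum_m\rho^{-|m|}|\mathcal E(m)-R(m)|$. By Theorem 5, its expectation is at most $N^{-\theta}\sum_{K\ge0}\rho^{-K}C^{K+1}$. ∎

We fix this $\rho$. We also need two facts about polynomials on a cube.

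**(J)** Let $\Phi$ be $\lambda_i$-Lipschitz in the $i$-th coordinate of $[-1,1]^n$, and let $D_i\ge1$. There is a polynomial of degree at most $D_i$ in coordinate $i$ that is bounded by $\|\Phi\|_\infty$ and lies within $C\sum_i\lambda_i/D_i$ of $\Phi$. Indeed, the univariate Jackson operator of degree $D$ has norm one and error at most $C\lambda/D$ on $\lambda$-Lipschitz functions (DeVore and Lorentz, 1993, Chapter 7). Apply it in each coordinate and telescope.

**(C)** If a polynomial with these degrees is bounded by $A$ on the cube, its coefficients have absolute sum at most $A\prod_i9^{D_i}$. Indeed, its tensor Chebyshev coefficients are at most $2^nA$, and the coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$.

**Proof of Theorem 6.** All constants are uniform over $\mathcal H$. In (ii)–(iv), the hidden states and losses are uniformly bounded, so we may assume that $N$ is large.

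*(i)* Use $\mathbb E\max_h|X_h|\le|\mathcal H|^{1/s}\max_h\|X_h\|_s$ and Theorem 5 with $s=\lceil\log(3|\mathcal H|)\rceil$.

*(ii)* By Cauchy's estimates on the polydisc of radius $2A$, the Taylor coefficients of each map $\varphi$ of the network satisfy $\sum_\alpha|c_\alpha|A^{|\alpha|}\le C(A)$. Hence $[g]\le A$ implies $[\varphi(g)]\le C(A)$. Induction over the layers gives $[F_h]\le C$. Apply Lemma 11.

*(iii)* Call $g$ *good* if for every $j\ge1$ there is a real $g_j$ with $\|g-g_j\|_\infty\le C2^{-j}$ and $[g_j]\le C^j$. Features and labels are good, and $P_e$ preserves goodness. We show that each map $\varphi$ does too.

Choose a cube containing the values of $g$ and of all $g_j$. Truncating the Chebyshev series of $\varphi$ gives polynomials $\varphi^{(n)}$ of degree $O(n)$ that lie within $2^{-n}$ of $\varphi$ on a fixed complex $\eta$-neighborhood of the cube. By (C), their coefficient sums are at most $C^n$. Fix $j_0$ with $\sum_{j>j_0}(3/2)^j\|g_j-g_{j-1}\|_\infty<\eta$. For $n>j_0$, expand
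$$\Gamma(z)=\varphi^{(n)}\Big(g_{j_0}+\sum_{j_0<j\le n}z^j(g_j-g_{j-1})\Big)=\sum_i\Gamma_iz^i.$$
This function is bounded by $C$ for $|z|\le3/2$, so $\|\Gamma_i\|_\infty\le C(2/3)^i$. For a small constant $z_0>0$, we have $[g_{j_0}]+\sum_{j>j_0}z_0^j[g_j-g_{j-1}]\le C$. Submultiplicativity then gives $\sum_i[\Gamma_i]z_0^i\le C^n$.

Thus $\sum_{i\le2n}\Gamma_i$ has norm at most $C^nz_0^{-2n}$. It lies within $C2^{-n}$ of $\Gamma(1)=\varphi^{(n)}(g_n)$, and hence of $\varphi(g)$. So $\varphi(g)$ is good, and by induction so is $F_h$.

Let $F_{h,j}$ be its approximants, with $[F_{h,j}]\le C^j$ and $C\ge2$. Take the largest $j$ with $C^j\le N^{\theta/2}$, and put $\hat R(h)=\mathcal E(F_{h,j})$. By Lemma 11, the expected uniform error is at most $C2^{-j}+CN^{-\theta/2}\le CN^{-c}$.

*(iv)* Say that $g$ has *order $\alpha$* if for every $j\ge1$ there is a $g_j$ with
$$\|g-g_j\|_\infty\le C2^{-j},\qquad[g_j]\le\exp(C2^jj^\alpha).$$
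The operator $P_e$ preserves the order. If $[g]\le C$ and $\varphi$ is Lipschitz, then $\varphi(g)$ has order $0$, by (J) and (C) with degree $2^j$.

We claim that if $g$ has order $\alpha$, then $\varphi(g)$ has order $\alpha+2$. Let $g$ take values in $\mathbb R^{d'}$, and put $g_0=0$. For a suitable constant $A$, the functions $u_j=2^j(g_j-g_{j-1})/A$ take values in $[-1,1]^{d'}$. We have
$$\varphi(g_J)=\Phi(u_1,\dots,u_J),\qquad\Phi(z_1,\dots,z_J)=\varphi\Big(A\sum_{j\le J}2^{-j}z_j\Big).$$
The function $\Phi$ is $C2^{-j}$-Lipschitz in each coordinate of $z_j$. Apply (J) with degree $D_j=J2^{J-j}$ in these coordinates. The error is at most $C\sum_{j\le J}2^{-j}/D_j=C2^{-J}$. By (C), the resulting polynomial in the $u_j$ has norm at most
$$C\prod_{j\le J}\big(9\max\{1,[u_j]\}\big)^{d'D_j}\le\exp\Big(C\sum_{j\le J}J2^{J-j}\,2^jj^\alpha\Big)\le\exp(C2^JJ^{\alpha+2}).$$
Since $\|\varphi(g)-\varphi(g_J)\|_\infty\le C2^{-J}$, the claim follows.

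Merge $\varphi_L$, $\Psi$, and $\ell$ into one Lipschitz map. Then $F_h$ arises from $L$ compositions, the first of which has order $0$. So $F_h$ has order $2L-2$. Take the largest $J$ with $C2^JJ^{2L-2}\le\frac\theta2\log N$, and put $\hat R(h)=\mathcal E(F_{h,J})$. By Lemma 11, the expected uniform error is at most
$$C2^{-J}+CN^{-\theta/2}\le C(\log\log N)^{2L-2}/\log N.$$

In each case, a minimizer of $\hat R$ has excess risk at most twice the uniform error. If the minimum is not attained, use an arbitrarily accurate approximate minimizer. ∎

### C.2 A lower bound on every graph

**Proof of Theorem 7.** Use one feature coordinate, and let $h(G,e)=\sum_wa_e(w)x_w\in[-1,1]$. This is a linear MPNN whose state at layer $t$ is $(P_e^tx,\sum_{l\le t}P_e^lx)$. Let all labels be $+1$. Then $R(\pm h)=(1\mp Z)/2$, where $Z=\sum_wa(w)x_w$.

Draw the features independently from $\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Put $Z_S=\sum_{w\in S}a(w)x_w$. The learner outputs $\hat\sigma h$ without seeing the features outside $S$, so $\mathbb E\hat\sigma Z=\mathbb E\hat\sigma Z_S\le\mathbb E|Z_S|$. Its expected excess risk is therefore at least
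$$\frac{\mathbb E|Z|-\mathbb E|Z_S|}2=\frac1\pi\int_0^\infty\frac{\mathbb E\cos(tZ_S)-\mathbb E\cos(tZ)}{t^2}\,dt.$$
Let $\phi(t)=\mathbb E\cos(tZ)=\prod_w\cos^2(ta(w)/2)$. Since $1-p+pu\ge u^p$ for $u\ge0$,
$$\mathbb E\cos(tZ_S)=\prod_w\big(1-p+p\cos^2(ta(w)/2)\big)\ge\phi(t)^p.$$
So the integrand is nonnegative. If $t\|a\|_2\in[\frac12,1]$, then $\sum_w\sin^2(ta(w)/2)\in[\frac1{20},\frac14]$, and thus $\frac34\le\phi(t)\le e^{-1/20}$. On this interval, $\phi^p-\phi\ge3(1-p)/80$, and $t^{-2}$ integrates to $\|a\|_2=n_{\rm eff}^{-1/2}$. Since $3/(80\pi)>1/100$, some realization of the features satisfies the claim. ∎

### C.3 Worst-case lower bounds

Let $\mu$ be a probability distribution on a countable family of connected featured graphs $\tau$. Let $\nu$ be a signed measure with $|\nu|\le\mu$. For an isomorphism type $o$, define
$$\mu_p(o)=\sum_\tau\mu(\tau)\Pr(\tau[S]\cong o),\qquad\nu_p(o)=\sum_\tau\nu(\tau)\Pr(\tau[S]\cong o).$$
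For a componentwise predictor $g$, put $g(\tau)=\sum_{v\in\tau}g(\tau,v)$ and $\gamma(g)=\sum_\tau\nu(\tau)g(\tau)$. With $|\tau|$ the number of nodes, set
$$\chi=\sum_o\frac{\nu_p(o)^2}{\mu_p(o)},\qquad\bar n=\sum_\tau|\tau|\mu(\tau),\qquad B=\sum_\tau|\tau|\sqrt{\mu(\tau)},\qquad\gamma=|\gamma(h)|.$$

**Lemma 12.** *Let $\mathcal H=\{h,-h\}$, and suppose that $m\chi\le1/100$ and $\sqrt m\,\gamma\ge400B$. For every inductive learner with componentwise output, there is a labeled disjoint union of $m$ graphs from the family with $n_{\rm eff}\ge m/(100B^2)$ on which the excess risk is at least $\gamma/(400\bar n)$ with probability at least $1/3$. For proper learners, $B$ may be replaced by $(\sum_\tau|\tau|^2\mu(\tau))^{1/2}$.*

*Proof.* We may assume $\gamma(h)>0$. Draw a uniform sign $\sigma$. Then draw $m$ independent pairs $(\tau_i,y_i)$ from the law $\frac12(\mu(\tau)+\sigma y\nu(\tau))$. Let $G$ be the disjoint union of the $\tau_i$, and give all nodes of $\tau_i$ the label $y_i$. With $n=\sum_i|\tau_i|$,
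$$R(g)=\frac12-\frac1{2n}\sum_iy_ig(\tau_i).$$

The learner's data are a function of the pairs $(\tau_i[S],y_i)$. Each pair has law $\frac12(\mu_p+\sigma y\nu_p)$, whose $\chi^2$-divergence from $\frac12\mu_p$ is $\chi$. So the data laws under the two signs have total variation distance at most $\sqrt{(1+\chi)^m-1}<0.11$. Viewing the sign of $\gamma(\hat h)$ as a test for $\sigma$, we get $\Pr(\sigma\gamma(\hat h)\le0)\ge0.44$.

Let $W=\sup_g|m^{-1}\sum_iy_ig(\tau_i)-\sigma\gamma(g)|$. Since $|g(\tau)|\le|\tau|$,
$$\mathbb EW\le\sum_\tau|\tau|\;\mathbb E\Big|\frac1m\sum_iy_i\mathbf 1[\tau_i=\tau]-\sigma\nu(\tau)\Big|\le\frac B{\sqrt m}.$$
By Markov's inequality, each of the following events fails with probability at most $0.01$:
$$W\le\gamma/4,\qquad n\le100m\bar n,\qquad\sum_i|\tau_i|^2\le100mB^2.$$
So with probability at least $0.41$, all three hold together with $\sigma\gamma(\hat h)\le0$. In that case,
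$$R(\hat h)-R(\sigma h)\ge\frac m{2n}(\gamma-2W)\ge\frac\gamma{400\bar n}.$$
Walks stay in their components, so also $\sum_wa(w)^2\le\sum_i(|\tau_i|/n)^2\le100B^2/m$. Averaging gives a fixed instance as claimed.

For proper learners, take the supremum in $W$ only over $\pm h$, and bound $\mathbb EW$ by the standard deviation. ∎

**Proof of Theorem 9(i).** Choose $p'\in(p,1/2)$ with $\theta(p')<\theta$, and let $t=(1-p')/(1-p)\in(0,1)$. For $\lambda\ge1$, write
$$\psi(u)=\exp\Big(-\lambda\frac{1+u}{1-u}\Big)=\sum_{D\ge0}c_Du^D.$$
Since $|\psi|\le1$ on the open unit disc, $|c_D|\le1$.

For $D\ge1$ and $\xi\in\{\pm1\}$, let $\tau=(D,\xi)$ be a star with a center of feature $0$ and $D$ leaves of feature $\xi$. Set
$$\mu(D,\xi)=\tfrac12(1-t)t^{D-1},\qquad\nu(D,\xi)=\xi c_D\,\mu(D,\xi).$$
Then $B$ and $\bar n$ are constants. Since $h(\tau)=\xi$,
$$\gamma=\frac{1-t}t\,|\psi(t)-\psi(0)|\ge ce^{-\lambda}.$$

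An observation $o$ records whether the center is kept, the number $j$ of kept leaves, and, if $j\ge1$, the sign $\xi$. For $j=0$, summing over $\xi$ gives $\nu_p(o)=0$. For $j\ge1$, with $[z^j]$ denoting coefficient extraction,
$$\frac{|\nu_p(o)|}{\mu_p(o)}=\frac{|[z^j]\,\psi(u(z))|}{[z^j]\,(1-u(z))^{-1}},\qquad u(z)=t(1-p+pz).$$
With $\varrho=p'/(tp)$, we have $1-u(z)=p'(1-z/\varrho)$. So the denominator is $\varrho^{-j}/p'$. For $|z|<\varrho$,
$$\operatorname{Re}\frac{1+u(z)}{1-u(z)}=\frac2{p'}\operatorname{Re}\frac1{1-z/\varrho}-1>\frac{1-p'}{p'}.$$
By Cauchy's estimate, the numerator is at most $\delta\varrho^{-j}$, where $\delta=e^{-\lambda(1-p')/p'}$. Hence $\chi\le\delta^2$.

Take $m=\lceil100B^2N\rceil$, and choose $\lambda$ so that $\delta^2=1/(100m)$. Then $\gamma\ge cm^{-\theta(p')}$. Since $\theta(p')<\min\{\theta,1/2\}$, Lemma 12 applies for large $N$ and gives the claim. ∎

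The remaining lower bounds use one signed measure that thinning almost annihilates.

**Lemma 13.** *Let $M=2J\ge2$. There is a signed measure $\nu$ on $\{-J,\dots,J\}$ with $\sum_j|\nu(j)|=1$ and*
$$\Big|\sum_{j>0}\nu(j)\Big|\ge\frac1{20},\qquad\Big|\sum_{j>0}2j\,\nu(j)\Big|\ge\frac1{20}.$$
*Moreover, its image under the channel $j\mapsto\mathrm{Bin}(J+j,p)\otimes\mathrm{Bin}(J-j,p)$ has $\ell_1$-norm at most $(M+1)p^{M/4}$.*

*Proof.* Let $g(t)=(2t-1)_+$, and evaluate its Bernstein polynomial at $\sin^2(\omega/2)$:
$$H(\omega)=\sum_{l=0}^Jg(l/J)\binom Jl\sin^{2l}(\omega/2)\cos^{2(J-l)}(\omega/2)=\sum_{|j|\le J}H_je^{ij\omega}.$$
The coefficients $H_j$ are real and symmetric. We have $0\le H\le1$, $H(0)=0$, and $H(\pi)=1$. Bernstein polynomials do not increase Lipschitz constants, so $|H'|\le1$. By Cauchy–Schwarz and Parseval, $Z=\sum_j|H_j|$ satisfies $1\le Z\le1+\pi/\sqrt3<3$. Put $\nu(j)=H_j/Z$.

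Since $g$ is convex, Jensen's inequality gives $H(\omega)\ge(-\cos\omega)_+$. Hence $H_0\ge1/\pi$. From $H(0)=0$, we get $\sum_{j>0}H_j=-H_0/2$. Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\omega}{1-\cos\omega}\,d\omega$ gives
$$\sum_{j>0}2jH_j=-\frac1{2\pi}\int_{-\pi}^\pi\frac{H(\omega)}{1-\cos\omega}\,d\omega\le-\frac{H_0}2.$$
Both lower bounds follow, since $1/(6\pi)>1/20$.

The generating polynomial of the image measure in $(z_1,z_2)$ is
$$\sum_j\nu(j)u_1^{J+j}u_2^{J-j}=\frac1Z\sum_{l>J/2}(-1)^lg(l/J)\binom Jl\Big(\frac{u_1-u_2}2\Big)^{2l}\Big(\frac{u_1+u_2}2\Big)^{2(J-l)},$$
where $u_i=1-p+pz_i$. The identity is the definition of $H$ with $e^{i\omega}$ replaced by $u_1/u_2$.

Let $|z_1|=|z_2|=1$, and put $X=|u_1-u_2|^2/4$ and $Y=|u_1+u_2|^2/4$. Then $X/p=p|z_1-z_2|^2/4$, and convexity gives $Y\le1-p+p|z_1+z_2|^2/4$. So $X/p+Y\le1$. The generating polynomial therefore has modulus at most
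$$\sum_{l>J/2}\binom JlX^lY^{J-l}\le p^{J/2}(X/p+Y)^J\le p^{M/4}.$$
It has at most $(M+1)^2$ coefficients. Parseval and Cauchy–Schwarz complete the proof. ∎

**Proof of Theorem 9(ii) and (iii).** Let $\tau_j$ be the complete bipartite graph $K_{M,M}$ with features $0$ on one side. On the other side, place $J+j$ features $+1$ and $J-j$ features $-1$. Take $\nu$ from Lemma 13 and $\mu=|\nu|$.

Given the numbers of kept $+1$ and $-1$ features, the law of the observation does not depend on $j$. Together with $|\nu_p|\le\mu_p$, this gives
$$\chi\le\sum_o|\nu_p(o)|\le(M+1)p^{M/4}.\tag{4}$$
Also $\bar n=2M$ and $B\le2M\sqrt{M+1}$.

Take $m=\lceil N\rceil$, and let $M$ be the least even integer with $M\ge8\log m/\log(1/p)$. Then $m\chi\to0$. Every union of $m$ such components is regular, so $n_{\rm eff}=2Mm\ge N$.

In (ii), $h(\tau_j)=2j_+$, so $\gamma\ge1/20$. In (iii), $h(\tau_j)=M\mathbf 1[j>0]$, so $\gamma\ge M/20$. For large $N$, Lemma 12 gives excess risk at least $1/(16000M)$ and $1/16000$, respectively. ∎

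### C.4 Bounded degree

**Proof of Theorem 10.** For the upper bound, minimize the unbiased estimate $\hat R_{F_h}(1/p)$. Let $Q=\sum_{l=0}^L\Delta^l$. The term of a target depends only on the at most $Q$ nodes within distance $L$ of it. Since $|1/p|+|1-1/p|\le2/p$, each term has modulus at most $(2/p)^Q/n$. Each node affects at most $Q$ terms. Apply (1) with $c_w=2Q(2/p)^Q/n$.

For the lower bound, let $D=2\lfloor\Delta/4\rfloor$ and $M=2J=D^L$. Take the butterfly graph on $\{0,\dots,L\}\times\{1,\dots,D\}^L$, in which $(l-1,u)$ and $(l,u')$ are adjacent when $u$ and $u'$ agree outside coordinate $l$. It is connected and has maximum degree at most $2D\le\Delta$. Each node of layer $L$ has exactly one walk of length $L$ to each node of layer $0$.

The first feature $x$ takes values $\pm1$ on layer $0$ and vanishes elsewhere. The second feature $\iota$ is the indicator of layer $L$. With $A$ the adjacency matrix, put
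$$h(G,v)=\min\{\iota_v,\,((A^Lx)_v)_+\}.$$
This is a fixed ReLU network with sum aggregation. If a component $\tau$ has $J+j$ positive features on layer $0$, then $h(\tau)=M\mathbf 1[j>0]$.

Spread the mass $\nu(j)$ from Lemma 13 uniformly over all arrangements of these features, and let $\mu=|\nu|$. By exchangeability, the law of the observation given the numbers of kept $+1$ and $-1$ features does not depend on $j$. So (4) still holds.

Apply the proper version of Lemma 12 with $B=\bar n=(L+1)M$, $\gamma\ge M/20$, and $m=\lceil p^{-M/8}\rceil$. Its conditions hold for large $\Delta$. The resulting instance has $n\ge m\ge\exp(c\Delta^L)$, and the excess risk is at least $1/(8000(L+1))$ with probability at least $1/3$. ∎
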